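\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bs}{\mathbf{s}}
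\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bph}{\bm{\varphi}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\spn}[1]{\langle #1\rangle}
\DeclareMathOperator{\Deg}{Deg}

\title{Optimal polynomial quadratization is undecidable,\\ already for cubic dynamical systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quadratization makes a system of ordinary differential equations quadratic by adjoining new variables. It is optimal if their number, the order, is as small as possible. Optimal quadratizations can be computed when the new variables must be monomials, and it has been an open problem to do the same for arbitrary polynomials. We prove that this is impossible. No algorithm computes the optimal order, even for cubic systems with integer coefficients in one fixed (very large) dimension, and the degrees of the optimal variables admit no computable bound. When the dimension $N$ varies, the obstruction persists for every class of new variables between the polynomials with rational coefficients and the continuously differentiable functions on a prescribed cube. It then also excludes approximation with additive error $O(N^\varepsilon)$, for an absolute constant $\varepsilon>0$. In contrast, if a continuously differentiable quadratization of a polynomial system need only be valid on some nonempty open set, then its optimal order is computable.
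\end{abstract}

\section{Introduction}

A nonlinear dynamical system can often be given a simpler algebraic form at the price of a larger state. Quadratic form is a particularly useful target. It allows projection-based model reduction without further approximation of the nonlinear terms~\cite{Gu,KW}, it gives a convenient ansatz for learning reduced models from data~\cite{QKPW}, and it corresponds to elementary reactions in chemical computing~\cite{HFS}. Every polynomial system of ordinary differential equations (ODEs) can be \emph{quadratized} by adjoining finitely many functions of the state as new variables~\cite{CPSW,Gu}. Each new variable enlarges the model, so the basic computational problem is to use as few as possible.

Most of what is known concerns monomial new variables. Hemery, Fages and Soliman~\cite{HFS} proved that the minimization is NP-hard. Bychkov and Pogudin~\cite{BP} gave an algorithm, \textsf{QBee}, that finds an optimal monomial quadratization. Bychkov, Issan, Pogudin and Kramer~\cite{BIPK} extended it to systems with inputs and, without an optimality guarantee, to Laurent polynomials and semi-discretized partial differential equations. Partial differential equations themselves are treated in~\cite{OPK}.

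The restriction to monomials can be costly. Alauddin~\cite{Alauddin} observed that $\dot x=(x+1)^k$ needs at least on the order of $\sqrt k$ monomials, although the single variable $(x+1)^{k-1}$ suffices. Accordingly, \cite{BIPK} defines an \emph{optimal quadratization} by minimizing over all polynomials. Two questions about this notion have remained open.
\begin{enumerate}
\item Is there an algorithm for optimal polynomial quadratization? This is Problem~2 in~\cite[Section~8]{BP}. To our knowledge, the strongest known obstruction is NP-hardness; see the survey~\cite{KP}.
\item What happens beyond polynomials? The models in~\cite{BIPK} are lifted with negative and fractional powers, exponentials and logarithms, and that paper calls for a theory of optimality in the non-polynomial setting.
\end{enumerate}

This paper makes four contributions. First, we answer the first question in the negative, already for cubic systems of one fixed dimension (Theorem~\ref{thm:fixed}). Degree three is the lowest in which there is anything to quadratize. The result carries over to both notions of quadratization with inputs introduced in~\cite{BIPK}. Second, we show that more general new variables do not help when the dimension varies. From a Diophantine equation and an integer $K$ we construct a cubic system and a number $\ell$. If the equation is solvable, then $\ell$ polynomials quadratize the system. If it is not, then no $\ell+K$ continuously differentiable functions do so on the cube $(-2,2)^N$ (Theorem~\ref{thm:main}). Third, we prove the universality statement behind both results: any system of polynomial equations for unknown functions can be encoded in the optimal order of a cubic system (Theorem~\ref{thm:universal}). Fourth, we show that the optimal order over continuously differentiable functions becomes computable when the domain may be chosen freely (Theorem~\ref{thm:local}).

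The main difficulty is to prove lower bounds that hold for new variables of unknown form and degree. We do this with a dimension count on first-order Taylor expansions, which forces every small quadratization to contain prescribed functions. Some other ingredients have precedents. The description of quadratizations by pairwise products, and the use of constant states in a hardness reduction, appear for monomials in~\cite[Definition~4 and Remark~6]{BP}. Our representation of integers by exponents follows the treatment of Hilbert's tenth problem over polynomial and Laurent polynomial rings by Denef~\cite{Denef} and Pappas~\cite{Pappas}. \v Cadek et al.~\cite{CKMVW} reduced Hilbert's tenth problem to the existence of continuous maps. We need polynomial solutions in one case and the absence of continuous solutions in the other, so we give a direct construction that achieves both.

Section~\ref{sec:background} fixes notation. Section~\ref{sec:forcing} develops the lower bound technique, and Section~\ref{sec:encoding} applies it to encode polynomial equations. Section~\ref{sec:undecidable} proves the undecidability results, Section~\ref{sec:local} treats freely chosen domains, and Section~\ref{sec:conclusions} discusses what remains open.

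\section{Notation and background}\label{sec:background}

We first recall quadratizations and restate them in terms of linear spaces. We then state the result on Diophantine equations that we use.

\subsection{Notation and definitions}

We consider systems
\begin{equation}\label{eq:system}
\Sigma\colon\quad \dot\bx=\bp(\bx),\qquad \bx=[x_1,\dots,x_N]^\top,\quad p_1,\dots,p_N\in\ZZ[\bx],
\end{equation}
and write $D=\sum_i p_i\,\partial/\partial x_i$. The system is \emph{cubic} if every $p_i$ has degree at most three. A state $x_i$ is \emph{frozen} if $p_i=0$.

Unless stated otherwise, a \emph{function} is a complex-valued $C^1$ function of real variables that range over $(-2,2)$. A function of some variables is also regarded as a function of any larger set of variables. A \emph{space} is a finite-dimensional complex vector space of functions. Angle brackets denote the linear span, and a vector inside them stands for the list of its entries. We put $V^2=\spn{fg: f,g\in V}$.

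\begin{definition}[Quadratization]\label{def:quad}
Let $\Omega\subseteq\RR^N$ be nonempty and open. A vector $\bw$ of $\ell$ complex-valued $C^1$ functions on $\Omega$ is a \emph{quadratization} of~\eqref{eq:system} on $\Omega$, of \emph{order} $\ell$, if
\[
\bp=\bq_1(\bx,\bw),\qquad D\bw=\bq_2(\bx,\bw)\qquad\text{on }\Omega
\]
for some vectors $\bq_1,\bq_2$ of complex polynomials of degree at most two. We denote the least order by $\ell_\Omega(\Sigma)$. If the entries of $\bw$ are required to lie in $\CC[\bx]$, or in $\QQ[\bx]$, we denote the least order by $\ell_{\CC[\bx]}(\Sigma)$, or by $\ell_{\QQ[\bx]}(\Sigma)$.
\end{definition}

For polynomial $\bw$ the domain plays no role, and $\ell_{\CC[\bx]}(\Sigma)$ is the order of an optimal quadratization in the sense of~\cite{BIPK}. Clearly $\ell_\Omega\le\ell_{\CC[\bx]}\le\ell_{\QQ[\bx]}$, and these numbers are finite because a monomial quadratization always exists~\cite[Theorem~1]{CPSW}. If $\bw$ has rational coefficients, then by linear algebra $\bq_1$ and $\bq_2$ can be chosen with rational coefficients too.

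\subsection{Quadratizing spaces}

\begin{definition}[Quadratizing space]
A space $V$ is \emph{quadratizing} for $\Sigma$ if $\spn{1,\bx}\subseteq V$ and $DV\subseteq V^2$.
\end{definition}

A vector $\bw$ is a quadratization on $(-2,2)^N$ exactly when $\spn{1,\bx,\bw}$ is quadratizing. Thus a quadratization of order at most $\ell$ exists on this cube if and only if there is a quadratizing space of dimension at most $N+1+\ell$.

\begin{example}\label{ex:trivial}
For a cubic system, the space $V$ of all polynomials of degree at most two is quadratizing, because $V^2$ contains every polynomial of degree at most four.
\end{example}

We will often set a group $\by$ of variables to zero. This commutes with products, and
\begin{equation}\label{eq:drop}
\dim V|_{\by=0}\le\dim V-\dim T\qquad\text{if }T\subseteq V\text{ and }T|_{\by=0}=0.
\end{equation}
An \emph{extension} of $\Sigma$ consists of the equations of $\Sigma$ and equations for some auxiliary states, whose right-hand sides vanish when all auxiliary states are zero. The \emph{restriction} of a space to $\Sigma$ is obtained by setting the auxiliary states to zero. Restriction commutes with $D$, so a quadratizing space of the extension restricts to a quadratizing space of $\Sigma$.

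\subsection{Hilbert's tenth problem}

\begin{theorem}[Davis, Putnam, Robinson, Matiyasevich; see~\cite{Mat}]\label{thm:mrdp}
There is a polynomial $\Phi_0(e,X_1,\dots,X_n)$ with integer coefficients such that no algorithm decides, for given $e\in\ZZ_{\ge0}$, whether $\Phi_0(e,\cdot)$ has a zero in $\ZZ^n$.
\end{theorem}

\section{Forcing variables into a quadratization}\label{sec:forcing}

This section shows how to control all quadratizations of small order. Section~\ref{ss:count} contains the dimension count, Section~\ref{ss:test} uses it to produce solutions of linear systems, and Section~\ref{ss:cubic} realizes the resulting constraints by cubic ODEs.

\subsection{A dimension count}\label{ss:count}

The idea is to impose one requirement many times in disjoint groups of variables. A few additional functions cannot serve all the copies, unless they meet the requirement itself.

\begin{lemma}\label{lem:count}
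Let $\by=(\by_1,\dots,\by_M)$, where each $\by_j$ is a vector of $m$ variables. Let $\bB$ be an $m\times n$ matrix, with $n=0$ allowed, and $\bg$ an $m$-vector, both consisting of functions of $(\bx,\by)$. Suppose that
\[
V=W+\spn{\by,\ \by_1^\top\bB,\dots,\by_M^\top\bB},\qquad (\dim W)^2<M,
\]
and that $\by_j^\top\bg\in V^2$ for every $j$. Then there is a vector $\bv$ with entries in $V|_{\by=0}$ such that all entries of $(\bg-\bB\bv)|_{\by=0}$ lie in $V|_{\by=0}$.
\end{lemma}

\begin{proof}
Put $U=V|_{\by=0}=W|_{\by=0}$. Let $L$ consist of all $m$-vectors $\bv'+\bB|_{\by=0}\,\bv$ in which $\bv'$ and $\bv$ have entries in $U$. We must show that $\bg|_{\by=0}\in L$.

For a function $f$, let $\nabla f$ be its gradient with respect to $\by$ at $\by=0$, arranged in $M$ blocks of length $m$. If $f$ is an entry of $\by_j$ or of $\by_j^\top\bB$, then $\nabla f$ vanishes outside block $j$. In that block it is a unit vector or a column of $\bB|_{\by=0}$. The product rule therefore gives
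\[
\nabla(V^2)\subseteq L^{\oplus M}+\spn{f\,\nabla w: f\in U,\ w\in W}.
\]
The last summand has dimension at most $(\dim W)^2<M$. On the other hand, $\nabla(\by_j^\top\bg)$ equals $\bg|_{\by=0}$ in block $j$ and zero elsewhere. If $\bg|_{\by=0}\notin L$, these $M$ elements of $\nabla(V^2)$ are linearly independent modulo $L^{\oplus M}$, a contradiction.
\end{proof}

\begin{example}\label{ex:force}
Let $f\in\ZZ[\bx]$ and $M>k^2$, and consider
\[
\dot\bx=0,\qquad \dot y_j=0,\qquad \dot z_j=y_jf(\bx),\qquad 1\le j\le M.
\]
Let $V$ be a quadratizing space of dimension at most $k+2M$. By~\eqref{eq:drop}, $V|_{\bz=0}=W+\spn{\by}$ with $\dim W\le k$. Lemma~\ref{lem:count} with $m=1$ and $n=0$ gives $f\in V|_{\by=\bz=0}$.
\end{example}

\subsection{Linear systems}\label{ss:test}

Lemma~\ref{lem:count} solves $\bB\bv=\bg$ only up to a residual in the restricted space. We remove the residual by multiplying it with more functions than that space can hold.

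\begin{definition}[Test vectors]\label{def:test}
Let $\kappa$ be one of the variables $\bx$, let $m,k\ge1$, and put $M=(3k+2)^2+1$. Introduce variables $\bc=(c_h)$ and $\by=(y_{j,r,h})$, where $1\le j\le M$, $1\le r\le m$ and $1\le h\le k+1$. The \emph{test vectors for $(\kappa,m,k)$} are the $m$-vectors $\bth_1,\dots,\bth_M$ with entries
\[
\theta_{j,r}=\kappa\sum_{h=1}^{k+1}c_h\,y_{j,r,h}.
\]
For a matrix $\bA$ with $m$ rows, put
\[
T(\bA)=\spn{\bc,\ \by,\ \bth_1^\top\bA,\dots,\bth_M^\top\bA},\qquad T^+(\bA)=T(\bA)+\spn{\kappa\bc}.
\]
\end{definition}

\begin{lemma}\label{lem:test}
Let $\bA$ be an $m\times n$ matrix and $\bb$ an $m$-vector of functions of $(\bx,\bc,\by)$. Assume that the columns of $\bA|_{\by=0}$ are linearly independent over $\CC$. Then
\begin{equation}\label{eq:dimT}
\dim T(\bA)=(k+1)(1+Mm)+Mn.
\end{equation}
Let $T$ be $T(\bA)$ or $T^+(\bA)$. Let $V\supseteq T$ be a space with $\dim V\le k+\dim T$ and $\bth_j^\top\bb\in V^2$ for all $j$. Write ${}^\circ$ for setting $\bc=\by=0$. Then $\dim V^\circ\le k$, and there is a vector $\bv$ with entries in $V^\circ$ such that $\bb^\circ-\bA^\circ\bv$ is zero if $T=T(\bA)$, and constant if $T=T^+(\bA)$.
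\end{lemma}

\begin{proof}
Suppose that $\sum_j\bth_j^\top\bA\bm\gamma_j$ equals a linear form in $(\bc,\by)$, for constant vectors $\bm\gamma_j$. Setting $\kappa=0$ shows that the linear form is zero. Differentiating with respect to $y_{j,r,1}$ at $\by=0$ gives $\kappa c_1(\bA\bm\gamma_j)_r|_{\by=0}=0$. By continuity $\bA|_{\by=0}\,\bm\gamma_j=0$, so $\bm\gamma_j=0$. This proves~\eqref{eq:dimT}.

Write $V=W\oplus T$, so that $\dim W\le k$. Since $T^\circ=0$, we have $\dim V^\circ\le k$. Put $W'=W+\spn{\bc}$ if $T=T(\bA)$, and $W'=W+\spn{\bc,\kappa\bc}$ otherwise. Then $\dim W'\le3k+2$. Apply Lemma~\ref{lem:count} with $W'$, the blocks $\by_j=(y_{j,r,h})_{r,h}$, and the matrix and vector whose rows with index $(r,h)$ are $\kappa c_h$ times the $r$th rows of $\bA$ and $\bb$. We obtain a vector $\tilde\bv$ with entries in $V|_{\by=0}$ such that the residual $\bm\rho=(\bb-\bA\tilde\bv)|_{\by=0}$ satisfies
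\[
\kappa c_h\rho_r\in W'|_{\by=0}\qquad\text{for all }r,h.
\]

Fix $r$. The index $h$ takes $k+1$ values, while $\dim W|_{\by=0}\le k$. A nontrivial linear combination therefore eliminates the contributions from $W$:
\[
\kappa\,\lambda(\bc)\,\rho_r=\lambda_1(\bc)+\kappa\,\lambda_2(\bc).
\]
Here $\lambda\ne0$, $\lambda_1$ and $\lambda_2$ are linear forms, and $\lambda_2=0$ if $T=T(\bA)$. Setting $\kappa=0$ gives $\lambda_1=0$, and then $\lambda(\bc)\rho_r=\lambda_2(\bc)$ by continuity. Choose a real vector $\bc^*$ with $\lambda(\bc^*)\ne0$, substitute $\bc=\eta\bc^*$, divide by $\eta$, and let $\eta\to0$. This gives $\rho_r|_{\bc=0}=\lambda_2(\bc^*)/\lambda(\bc^*)$. Hence $\bv=\tilde\bv|_{\bc=0}$ has the required property.
\end{proof}

\subsection{Forcing by cubic systems}\label{ss:cubic}

The system in Example~\ref{ex:force} has degree $1+\deg f$. We now achieve the same effect in degree three.

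\begin{definition}[Forcing]\label{def:force}
Let $\Sigma$ be a cubic system, $H$ a finite set of integer polynomials in its states, and $k\ge1$. Let $\Sigma'$ be a cubic extension of $\Sigma$, and $T$ a space spanned by integer polynomials in the states of $\Sigma'$. The pair $(\Sigma',T)$ \emph{forces $H$ up to dimension $k$} if the following hold.
\begin{enumerate}
\item[(F1)] If $V\supseteq H$ is quadratizing for $\Sigma$, then $V+T$ is quadratizing for $\Sigma'$.
\item[(F2)] If $V'$ is quadratizing for $\Sigma'$ and $\dim V'\le k+\dim T$, then the restriction of $V'$ to $\Sigma$ contains $H$ and has dimension at most $k$.
\end{enumerate}
For a finite set $H_1\subseteq T$, we add the words \emph{given $H_1$} if (F2) is required only for $V'\supseteq H_1$.
\end{definition}

Forcing can be composed. Suppose that $(\Sigma_1,T_1)$ forces $H$ up to dimension $k$ given $H_1$, and that $(\Sigma_2,T_2)$, with $\Sigma_2$ extending $\Sigma_1$, forces $H_1$ up to dimension $k+\dim T_1$. Applying (F1) and (F2) twice shows that $(\Sigma_2,T_1+T_2)$ forces $H$ up to dimension $k$.

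Fix a total order on the states, and write each monomial as a product $\xi_1\xi_2\cdots\xi_d$ of states in nondecreasing order. We call $H$ \emph{admissible} if every monomial occurring in an element of $H$ has three properties: its degree $d$ is at least two, the states $\xi_2,\dots,\xi_d$ are frozen, and its \emph{prefixes} $\xi_1\cdots\xi_i$, for $2\le i<d$, are elements of $H$.

\begin{lemma}\label{lem:admissible}
For a cubic system, an admissible set $H$ and $k\ge1$, one can compute a pair that forces $H$ up to dimension $k$.
\end{lemma}

\begin{proof}
We use induction on the largest degree in $H$. If $H$ is empty, the pair $(\Sigma,0)$ works. Otherwise let $M=k^2+1$, and let $\Sigma_1$ be the cubic extension
\[
\dot y_j=0,\qquad \dot z_{j,q}=y_j\,q,\qquad 1\le j\le M,
\]
where $q$ runs over the states of $\Sigma$ and the elements of $H$ of degree two. Place the $z_{j,q}$ first in the order and the $y_j$ last.

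For $h\in H$ of degree two, put $h^{(j)}=z_{j,h}$. For $h\in H$ of larger degree, define $h^{(j)}$ by making the following replacement in each monomial of $h$:
\[
\xi_1\xi_2\xi_3\cdots\xi_d\mapsto z_{j,\xi_1\xi_2}\,\xi_3\cdots\xi_d\quad(d\ge3),\qquad\quad \xi_1\xi_2\mapsto z_{j,\xi_1}\,\xi_2.
\]
The factors that are not replaced are frozen, so $Dh^{(j)}=y_jh$ in all cases. Put
\[
H_1=\{h^{(j)}: h\in H,\ \deg h\ge3,\ 1\le j\le M\},\qquad T_1=\spn{\by,\bz,H_1}.
\]
The set $H_1$ is empty or has smaller largest degree than $H$. It is admissible, because each prefix $z_{j,\xi_1\xi_2}\xi_3\cdots\xi_i$, with $3\le i<d$, equals $(\xi_1\cdots\xi_i)^{(j)}$.

Property (F1) for $(\Sigma_1,T_1)$ follows from $Dz_{j,q}=y_jq$ and $Dh^{(j)}=y_jh$. For (F2), let $V'\supseteq H_1$ be quadratizing with $\dim V'\le k+\dim T_1$. Then $y_jh=Dh^{(j)}\in(V')^2$ for all $h\in H$ and all $j$. The space $\spn{\bz,H_1}$ vanishes at $\bz=0$, so $V'|_{\bz=0}=W+\spn{\by}$ with $\dim W\le k$. By Lemma~\ref{lem:count}, the space $V'|_{\by=\bz=0}=W|_{\by=0}$ contains every $h\in H$. Thus $(\Sigma_1,T_1)$ forces $H$ up to dimension $k$ given $H_1$. We conclude by induction and composition.
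\end{proof}

An admissible set contains many prefixes that we may not want in the space. In the next proof all prefixes are multiples of auxiliary states, so they disappear upon restriction.

\begin{proposition}\label{prop:cubic}
Given nonempty finite sets $F,G\subset\ZZ[\bx]$ and $k\ge1$, call a space $V$ of functions of $\bx$ \emph{feasible} if
\[
\spn{1,\bx,F}\subseteq V\qquad\text{and}\qquad G\subseteq V^2.
\]
One can compute a cubic system $\Sigma$ whose states include $\bx$, and a space $T$ spanned by integer polynomials, with the following properties.
\begin{enumerate}
\item[(a)] If $V$ is feasible, then $V+T$ is quadratizing for $\Sigma$.
\item[(b)] If $V'$ is quadratizing for $\Sigma$ and $\dim V'\le k+\dim T$, then setting all states other than $\bx$ to zero turns $V'$ into a feasible space of dimension at most $k$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\Sigma_0$ be the system $\dot\bx=0$, $\dot\tau=1$. Put $T_0=\spn{\tau,\tau G}$ and $k_0=k+\dim T_0$, and let $H=F\cup\tau G=\{f_1,\dots,f_m\}$. It suffices to construct a pair $(\Sigma,T')$ that forces $H$ over $\Sigma_0$ up to dimension $k_0$, and to take $T=T_0+T'$. Indeed, $D(\tau g)=g$ for $g\in G$. Hence a feasible $V$ gives a quadratizing space $V+T_0\supseteq H$ of $\Sigma_0$. Conversely, a quadratizing space of $\Sigma_0$ that contains $H$ and has dimension at most $k_0$ becomes, at $\tau=0$, a feasible space of dimension at most $k$.

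\emph{Construction.} Write $f_r=f_{r,0}+\tau f_{r,1}$ with $f_{r,i}\in\ZZ[\bx]$. Let $\cM$ be the set of monomials in $\bx$, including $1$, of degree at most the largest degree in $F\cup G$. Introduce a state $\kappa$ and the test vectors $\bth_j$ for $(\kappa,m,k_0+2|\cM|)$. Extend $\Sigma_0$ to a system $\Sigma_1$ by
\[
\dot\kappa=0,\qquad\dot\bc=0,\qquad\dot\by=0,\qquad\dot z_0=\kappa,\qquad\dot z_1=\tau\kappa.
\]
Define
\[
g_j=\sum_{r,h}(z_0f_{r,0}+z_1f_{r,1})\,c_h\,y_{j,r,h},\qquad\text{so that}\qquad Dg_j=\sum_r\theta_{j,r}f_r.
\]
With $\mu$ running over $\cM$ and $i$ over $\{0,1\}$, put
\[
T_z=\spn{z_i\mu,\ z_i\mu c_h,\ g_j},\qquad
T^+(\bI_m)=\spn{c_h,\ y_{j,r,h},\ \kappa c_h,\ \theta_{j,r}},\qquad
T_\kappa=\spn{\kappa\mu,\ \tau\kappa\mu}.
\]
Let $T_1$ be the sum of these three spaces, and $H_1$ the set of their displayed generators of degree at least two. Then $T_1$ is spanned by $H_1$ and the auxiliary states. The set $H_1$ is admissible for an order with $z_0<z_1<\tau<\kappa<\bx<\bc<\by$. Indeed, a state that is not frozen occurs only as a first factor, and every prefix has one of the forms $z_i\mu$, $z_i\mu c_h$, $\kappa c_h$, $\kappa\mu$, $\tau\kappa\mu$. By Lemma~\ref{lem:admissible} and composition, it remains to show that $(\Sigma_1,T_1)$ forces $H$ up to dimension $k_0$ given $H_1$.

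\emph{Property (F1).} The generators of $T_1$ other than the $g_j$ have derivative zero, except for
\[
D(z_i\mu)=\tau^i\kappa\mu,\qquad D(z_i\mu c_h)=c_h\cdot\tau^i\kappa\mu,\qquad D(\tau\kappa\mu)=\kappa\mu.
\]
These derivatives and the $Dg_j$ lie in $(V+T_1)^2$ whenever $V$ contains $1$ and $H$.

\emph{Property (F2).} Let $V'\supseteq H_1$ be quadratizing for $\Sigma_1$, with $\dim V'\le k_0+\dim T_1$. Then $V'\supseteq T_1$. Put $U=V'|_{z_0=z_1=0}$. Since $T_z$ vanishes there, \eqref{eq:drop} gives
\[
\dim U\le k_0+2|\cM|+\dim T^+(\bI_m).
\]
Moreover, $U$ contains $T^+(\bI_m)$ and $T_\kappa$, and $U^2$ contains $\sum_r\theta_{j,r}f_r$ for every $j$. Apply Lemma~\ref{lem:test} with $\bA=\bI_m$ and $\bb=[f_1,\dots,f_m]^\top$. The space $U^\circ$ has dimension at most $k_0+2|\cM|$ and contains each $f_r$ up to an additive constant. It also contains $1$, hence all of $H$. Finally, $U^\circ$ contains $T_\kappa$, which has dimension $2|\cM|$ and vanishes at $\kappa=0$. So $U^\circ|_{\kappa=0}$ contains $H$ and has dimension at most $k_0$.
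\end{proof}

\begin{remark}[Size of the construction]\label{rem:size}
Suppose that $F$ and $G$ have degree at most seven. Then $H_1$ above has degree at most ten, so Lemma~\ref{lem:admissible} takes at most nine steps. In the construction of $\Sigma_1$, and in each of these steps, the number of states, the number of forced polynomials and the dimension bound are at most polynomial in their previous values. Hence the number of states of $\Sigma$ is bounded by a fixed polynomial in $k$, $|F|$, $|G|$ and the length of $\bx$, whatever the coefficients.
\end{remark}

\section{Encoding polynomial equations in the optimal order}\label{sec:encoding}

We now consider equations for a vector $\bph$ of $n$ unknown functions of $\bs=[s_1,\dots,s_{n_s}]^\top$:
\begin{equation}\label{eq:E}
\bE(\bs,\bph(\bs))=0\quad\text{for all }\bs\in(-2,2)^{n_s},\qquad \bE\in\ZZ[\bs,\bph]^{n_E}.
\end{equation}
Here $n,n_s,n_E\ge1$. We assume that $\bE$ has total degree at most two, which can always be arranged by introducing unknowns for products.

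\begin{theorem}[Universality]\label{thm:universal}
Given~\eqref{eq:E} and an integer $K\ge0$, one can compute a cubic system $\Sigma$ with $N$ states, including $\bs$, and an integer $\ell$ with the following properties.
\begin{enumerate}
\item[(a)] If~\eqref{eq:E} has a $C^1$ solution $\bph$, then $\Sigma$ has a quadratization on $(-2,2)^N$ of order at most $\ell$ whose entries are integer polynomials in the states and $\bph(\bs)$.
\item[(b)] If $\Sigma$ has a quadratization on $(-2,2)^N$ of order at most $\ell+K$, then~\eqref{eq:E} has a complex-valued $C^1$ solution. If the quadratization is polynomial, there is a solution in $\CC[\bs]^n$.
\item[(c)] We have $N\le(n+n_s+n_E+K)^{C_0}$ for an absolute constant $C_0$.
\end{enumerate}
\end{theorem}

The proof applies Lemma~\ref{lem:test} twice. One application tests a linear system whose matrix depends on $\bph$. The other guarantees that the functions needed for this test are present for some~$\bph$.

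\begin{proof}
\emph{Construction.} Let $\hat\bph=[1,\bs^\top,\bph^\top]^\top$, a vector of length $n_1=1+n_s+n$. Write $\bE=\bC(\bs,\bph)\,\hat\bph$, where $\bC$ is a matrix of integer polynomials of degree at most one. Put
\[
\bA(\bs,\bph)=\left[\begin{array}{ccc}1&0&0\\-\bs&\bI&0\\-\bph&0&\bI\\\hline\multicolumn{3}{c}{\bC(\bs,\bph)}\end{array}\right],\qquad
\bb=[1,0,\dots,0]^\top.
\]
The matrix has $m_1=n_1+n_E$ rows and has rank $n_1$ at every point. Moreover,
\begin{equation}\label{eq:equiv}
\bA(\bs,\bph)\,\bv=\bb\quad\Longleftrightarrow\quad\bv=\hat\bph\ \text{ and }\ \bE(\bs,\bph)=0.
\end{equation}

Let $k_1=n_1+K$, and let $\bth_1,\dots,\bth_M$ be the test vectors for $(s_1,m_1,k_1)$, in variables $\bc,\by$. By~\eqref{eq:dimT}, the dimension of $T(\bA(\bs,\bph))$ is the same number $\delta_1$ whichever functions of $(\bs,\bc,\by)$ are substituted for $\bph$. Stack the entries of all the rows $\bth_j^\top\bA(\bs,\bph)$ into one vector of length $m_2=Mn_1$. It has the form
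\[
\ba+\bB\bph,
\]
where $\ba$ and $\bB$ consist of integer polynomials in $(\bs,\bc,\by)$ of degree at most four.

The columns of $\bA'=[-\bB\ \ \bI_{m_2}]$ are linearly independent over $\CC$. To see this, note that $\bB$ vanishes at $\bc=0$, so any relation reduces to $\bB\bm\gamma=0$ with $\bm\gamma\in\CC^n$. Then $\bth_1^\top(\bA(\bs,\bm\gamma)-\bA(\bs,0))=0$. The matrix in parentheses is constant, and the entries of $\bth_1$ are linearly independent. Hence this matrix is zero, and $\bm\gamma=0$.

Let $k_2=k_1+\delta_1$, and let $\bth'_j$ be the test vectors for $(s_1,m_2,k_2)$, in further variables $\bc',\by'$. Let $T'(\bA')$ be the corresponding space from Definition~\ref{def:test}, and put $k_3=k_2+\dim T'(\bA')$. Take $\bx=(\bs,\bc,\by,\bc',\by')$ and
\[
F=\{\text{entries of all }(\bth'_j)^\top\bA'\},\qquad G=\{\text{all }\bth_j^\top\bb\}\cup\{\text{all }(\bth'_j)^\top\ba\}.
\]
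Let $\Sigma$ and $T$ be given by Proposition~\ref{prop:cubic} for $F$, $G$ and $k_3$, and set
\[
\ell=k_3-K+\dim T-N-1.
\]
The sets $F$ and $G$ have degree at most seven. Their sizes, the length of $\bx$, and $k_3$ are bounded by a fixed polynomial in $n+n_s+n_E+K$. Thus (c) follows from Remark~\ref{rem:size}.

\emph{Proof of (a).} For a solution $\bph$, the space
\[
V=\spn{\hat\bph}+T(\bA(\bs,\bph))+T'(\bA')
\]
contains $1$, $\bx$ and $F$, and has dimension at most $k_3-K$. It is feasible, because
\[
\bth_j^\top\bb=(\bth_j^\top\bA)\,\hat\bph,\qquad
(\bth'_j)^\top\ba=\bigl((\bth'_j)^\top\bA'\bigr)\begin{bmatrix}\bph\\\ba+\bB\bph\end{bmatrix}.
\]
Hence $V+T$ is quadratizing, of dimension at most $N+1+\ell$. Its generators are integer polynomials in the states and $\bph$, and we choose the new variables among them.

\emph{Proof of (b).} By Proposition~\ref{prop:cubic}(b), there is a feasible space $V$ with $\dim V\le k_3$. It contains $T'(\bA')$. Apply Lemma~\ref{lem:test} to $\bA'$ and $\ba$. The space $V_2=V|_{\bc'=\by'=0}$ has dimension at most $k_2$, and there are vectors $\bph,\bg$ with entries in $V_2$ such that $\bg-\bB\bph=\ba$. Here $\bph$ may depend on all of $(\bs,\bc,\by)$.

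Since $\ba+\bB\bph=\bg$, the space $V_2$ contains $T(\bA(\bs,\bph))$. Also $\dim V_2\le k_1+\delta_1$ and $\bth_j^\top\bb\in V_2^2$ for all $j$. A second application of Lemma~\ref{lem:test} shows that $\bA(\bs,\bph^\circ)\bv=\bb$ has a solution, where $\bph^\circ=\bph|_{\bc=\by=0}$. By~\eqref{eq:equiv}, $\bph^\circ$ solves~\eqref{eq:E}. Its entries arise from elements of the quadratizing space by setting variables to zero, so they are polynomials if the quadratization is polynomial.
\end{proof}

\begin{example}
The equation $\varphi^2=1+s^2$ has an analytic solution but no polynomial solution. Thus, for every $K$, there is a cubic system for which analytic new variables on the cube save more than $K$ variables compared with the best polynomial quadratization.
\end{example}

\section{Undecidability of optimal quadratization}\label{sec:undecidable}

To apply Theorem~\ref{thm:universal}, we construct equations~\eqref{eq:E} that have either a polynomial solution or no continuous solution at all. Integers will be represented by winding numbers.

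\subsection{Diophantine equations and winding numbers}

Let $n_s=5$, and put
\[
\alpha=s_1+\mathrm{i}s_2,\qquad\beta=s_3+\mathrm{i}s_4,\qquad\sigma=s_5,\qquad h_\alpha=\alpha\bar\alpha-1,\qquad h_\beta=\beta\bar\beta-1.
\]
The boundary $S$ of the bidisc $\{|\alpha|\le1,\ |\beta|\le1\}$ is a three-sphere. It is the union of the solid tori $S_\alpha$ and $S_\beta$ on which $|\alpha|=1$ and $|\beta|=1$, respectively. The circle $\Gamma=\{\alpha=\beta=\exp(\mathrm{i}\vartheta)\}$ generates the fundamental group of each. For continuous $P,Q\colon S\to\CC$ without a common zero, let $\Deg(P,Q)$ be the degree of $(P,Q)\colon S\to\CC^2\setminus\{0\}$, normalized by $\Deg(\alpha,\beta)=1$. It is a homotopy invariant. Since $\mathrm{GL}_2(\CC)$ is connected, it does not change when we swap $P$ and $Q$ or change a sign.

\begin{lemma}\label{lem:degree}
Suppose that $P$ has no zero on $S_\alpha$ and $Q$ has no zero on $S_\beta$. If their winding numbers along $\Gamma$ are $m$ and $n$, then $\Deg(P,Q)=mn$.
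\end{lemma}

\begin{proof}
Write $\alpha^{[m]}$ for $\alpha^m$ if $m\ge0$, and for $\bar\alpha^{-m}$ otherwise. On $S_\alpha$ we have $P=\alpha^{[m]}\exp\psi$ with $\psi$ continuous. Extend $\psi$ continuously to $S$. Deform $P$ through $P\exp(-\eta\psi)$, for $0\le\eta\le1$, and then along a segment to $\alpha^{[m]}$. No zero appears on $S_\alpha$. Treat $Q$ in the same way. Since $S=S_\alpha\cup S_\beta$, we get $\Deg(P,Q)=\Deg(\alpha^{[m]},\beta^{[n]})$. Under the latter map, the regular value $(\frac12,\frac12)$ has $|mn|$ preimages in the bidisc, each with the sign of $mn$.
\end{proof}

An \emph{elementary system} in unknowns $\nu_1,\dots,\nu_r$ is a finite set of equations of the forms $\nu_i=1$, $\nu_i+\nu_j=\nu_k$ and $\nu_i\nu_j=\nu_k$. To it we associate conditions on unknown functions $P_1,Q_1,\dots,P_r,Q_r$ of $\bs$. We write $f\in(g_1,\dots,g_m)$ for the equation $f=\sum_i U_ig_i$, where the $U_i$ are further unknown functions that are used nowhere else. For every $i$ we require
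\begin{equation}\label{eq:units}
1\in(P_i,h_\alpha),\qquad1\in(Q_i,h_\beta),\qquad Q_i-P_i\in(\beta-\alpha).
\end{equation}
For an equation $\nu_i=1$ we require $P_i=\alpha$. For $\nu_i+\nu_j=\nu_k$ we require $P_iP_j=P_k$. For $\nu_i\nu_j=\nu_k$ we require
\begin{equation}\label{eq:mult}
1\in(\sigma\beta-P_i,\ Q_j,\ h_\alpha h_\beta),\qquad Q_j-P_k\in(\beta-P_i),\qquad1\in(\beta-\sigma P_i,\ P_k,\ h_\alpha h_\beta).
\end{equation}

\begin{proposition}\label{prop:winding}
If $\nu_1,\dots,\nu_r\in\ZZ_{\ge0}$ solve the elementary system, then the associated conditions have a solution in $\QQ(\mathrm{i})[\bs]$ with $P_i=\alpha^{\nu_i}$ and $Q_i=\beta^{\nu_i}$. Conversely, for any continuous solution of the conditions on $(-2,2)^5$, the winding numbers of the $P_i$ along $\Gamma$, taken at $\sigma=0$, solve the elementary system in $\ZZ$.
\end{proposition}

\begin{proof}
For the first statement, \eqref{eq:units} and the conditions for $1$ and for sums are immediate. The middle condition in~\eqref{eq:mult} says that $\beta-\alpha^{\nu_i}$ divides $\beta^{\nu_j}-\alpha^{\nu_i\nu_j}$, which is true. For the other two, regard $\alpha,\bar\alpha,\beta,\bar\beta,\sigma$ as independent complex variables. Every common zero of $\sigma\beta-\alpha^{\nu_i}$ and $\beta^{\nu_j}$ has $\alpha=\beta=0$. So does every common zero of $\beta-\sigma\alpha^{\nu_i}$ and $\alpha^{\nu_i\nu_j}$. At such points $h_\alpha h_\beta=1$. The Nullstellensatz now provides cofactors in $\QQ[\alpha,\bar\alpha,\beta,\bar\beta,\sigma]$.

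For the converse, restrict a continuous solution to $S\times[0,1]$. By~\eqref{eq:units}, for every $\sigma$ the function $P_i$ has no zero on $S_\alpha$, the function $Q_i$ has no zero on $S_\beta$, and they agree on $\Gamma$. Their common winding number $\nu_i$ does not depend on $\sigma$. The equations $\nu_i=1$ and $\nu_i+\nu_j=\nu_k$ follow directly from their conditions.

Now consider~\eqref{eq:mult}, and note that $h_\alpha h_\beta=0$ on $S$. By the first condition, the pair $(\sigma\beta-P_i,Q_j)$ has no common zero on $S\times[0,1]$. At $\sigma=0$ it has degree $\nu_i\nu_j$ by Lemma~\ref{lem:degree}. Likewise, $(\beta-\sigma P_i,P_k)$ has no common zero and has degree $\nu_k$ at $\sigma=0$. Hence, at $\sigma=1$,
\[
\Deg(\beta-P_i,Q_j)=\nu_i\nu_j,\qquad\Deg(\beta-P_i,P_k)=\nu_k.
\]
Wherever $\beta=P_i$, we have $Q_j\ne0$, and $Q_j=P_k$ by the middle condition. So the straight-line homotopy between these two pairs avoids zero, and $\nu_i\nu_j=\nu_k$.
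\end{proof}

We bring these conditions into the form~\eqref{eq:E} as follows. Replace each unknown $U$ by $U'+\mathrm{i}U''$, and expand each equation as $E'+\mathrm{i}E''=0$ with integer polynomials $E'$ and $E''$. Impose $E'=E''=0$, and lower the degree to two by introducing unknowns for products. A solution of the conditions in $\QQ(\mathrm{i})[\bs]$ gives a solution of~\eqref{eq:E} in $\QQ[\bs]$. Conversely, any solution of~\eqref{eq:E}, even a complex-valued one, gives a solution $U=U'+\mathrm{i}U''$ of the conditions.

\subsection{Polynomial and differentiable new variables}

\begin{theorem}\label{thm:main}
Given a polynomial $\Phi$ with integer coefficients and an integer $K\ge0$, one can compute a cubic system $\Sigma$ with $N$ states and an integer $\ell$ such that the following hold.
\begin{enumerate}
\item[(a)] If $\Phi$ has an integer zero, then $\Sigma$ has a quadratization of order at most $\ell$ by polynomials with rational coefficients.
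\item[(b)] If $\Phi$ has no integer zero, then every quadratization of $\Sigma$ by $C^1$ functions on $(-2,2)^N$ has order greater than $\ell+K$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write each unknown of $\Phi=0$ as a difference of two unknowns, and move the terms with negative coefficients to the other side. Introducing unknowns for the intermediate sums and products gives an elementary system. It has a solution in $\ZZ_{\ge0}$ if $\Phi$ has an integer zero, and no solution in $\ZZ$ otherwise. By Proposition~\ref{prop:winding}, the associated system~\eqref{eq:E} has a solution in $\QQ[\bs]$ in the first case and no continuous solution in the second. Apply Theorem~\ref{thm:universal}.
\end{proof}

\begin{corollary}\label{cor:classes}
There is an absolute constant $\varepsilon>0$ with the following property. Let $I\subseteq\RR$ be a nonempty open interval, and let $\ell_*$ be any function on cubic systems, of all dimensions $N$, such that
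\[
\ell_{I^N}(\Sigma)\le\ell_*(\Sigma)\le\ell_{\QQ[\bx]}(\Sigma).
\]
Then no algorithm computes $\ell_*$, or approximates it with additive error $O(N^\varepsilon)$.
\end{corollary}

\begin{proof}
A rational affine change of coordinates maps $(-2,2)^N$ into $I^N$, and a rescaling of time restores integer coefficients. Both operations preserve the degree of the system and the orders of its quadratizations. After this change, the system of Theorem~\ref{thm:main} has $\ell_*\le\ell$ if $\Phi$ has an integer zero, and $\ell_*>\ell+K$ otherwise.

Take $\varepsilon=1/(2C_0)$, and suppose that an algorithm has error at most $LN^\varepsilon$ for an integer $L$. Given $\Phi$, choose $K$ with $2L(n+n_s+n_E+K)^{1/2}\le K$. By Theorem~\ref{thm:universal}(c), the error is at most $K/2$. The output is then at most $\ell+K/2$ exactly when $\Phi$ has an integer zero. This contradicts Theorem~\ref{thm:mrdp}.
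\end{proof}

With $I=\RR$, the corollary covers the optimal order over polynomials with rational, real or complex coefficients, and over analytic or smooth functions. With $I=(0,\infty)$, it covers Laurent polynomials. It also covers any class obtained by adding real powers, exponentials and logarithms, as long as its members are $C^1$ on the positive orthant.

\subsection{Systems of fixed dimension}

For polynomial new variables, a winding number can be prescribed by a coefficient. This keeps the dimension bounded.

\begin{theorem}\label{thm:fixed}
There is an integer $N_0$ such that the following hold for cubic systems $\Sigma$ with $N_0$ states and integer coefficients.
\begin{enumerate}
\item[(a)] Neither $\ell_{\CC[\bx]}(\Sigma)$ nor $\ell_{\QQ[\bx]}(\Sigma)$ is computable.
\item[(b)] There is no computable function $d(\Sigma)$ such that every such system has an optimal quadratization over $\CC[\bx]$ of degree at most $d(\Sigma)$.
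\end{enumerate}
\end{theorem}

\begin{proof}
Convert the polynomial $\Phi_0$ of Theorem~\ref{thm:mrdp} into an elementary system as above, keeping its first argument as a single unknown $\nu_1$. For $e\in\ZZ_{\ge0}$, add to the associated conditions
\begin{equation}\label{eq:param}
P_1-1-e(\alpha-1)\in\bigl((\alpha-1)^2,\ h_\alpha\bigr).
\end{equation}
If $\Phi_0(e,\cdot)$ has an integer zero, Proposition~\ref{prop:winding} gives a solution with $P_1=\alpha^e$, and this satisfies~\eqref{eq:param}.

Conversely, take a solution in $\CC[\bs]$. By~\eqref{eq:units}, $P_1$ is a unit in
\[
\CC[\bs]/(h_\alpha)=\CC[\alpha,\alpha^{-1},\beta,\bar\beta,\sigma].
\]
In this ring it therefore equals $\gamma\alpha^m$ with $\gamma\in\CC\setminus\{0\}$, where $m$ is its winding number. Condition~\eqref{eq:param} gives $\gamma=1$ and $m=e$. By Proposition~\ref{prop:winding}, $\Phi_0(e,\cdot)$ has an integer zero.

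Theorem~\ref{thm:universal} with $K=0$ now yields a system $\Sigma_e$ and a number $\ell_e$. Each of the inequalities $\ell_{\CC[\bx]}(\Sigma_e)\le\ell_e$ and $\ell_{\QQ[\bx]}(\Sigma_e)\le\ell_e$ is equivalent to the solvability of $\Phi_0(e,\cdot)=0$. The number $e$ enters~\eqref{eq:E} only through coefficients, so by Theorem~\ref{thm:universal}(c) the dimensions of the $\Sigma_e$ are bounded by some $N_0$. Pad each system to dimension $N_0$ with frozen states that occur nowhere else. Quadratizations survive padding and can be restricted back, so the optimal orders do not change. This proves (a).

For given order and degree, the existence of a polynomial quadratization is the solvability over $\CC$ of finitely many polynomial equations in the coefficients of $\bw$, $\bq_1$ and $\bq_2$. This is decidable. A function $d(\Sigma)$ as in (b) would therefore make $\ell_{\CC[\bx]}$ computable.
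\end{proof}

Thus optimal variables for cubic systems of dimension $N_0$ can require arbitrarily large degree, although variables of degree two always give a quadratization (Example~\ref{ex:trivial}).

\begin{remark}[Systems with inputs]
In~\cite{BIPK}, a quadratization of a system with an input $u$ consists of polynomials in the states and $u$, and the quadratic right-hand sides may involve $u$ and $\dot u$. It is \emph{input-free} if the new variables do not involve $u$ and the right-hand sides do not involve $\dot u$. Append $\dot x_0=u$ to $\Sigma$. A polynomial quadratization of $\Sigma$ is an input-free quadratization of the larger system. Conversely, setting $x_0=u=\dot u=0$ in a quadratization of either kind gives one of $\Sigma$. Both optimal orders therefore equal $\ell_{\CC[\bx]}(\Sigma)$. They are not computable, even for systems with one additive input, for which a quadratization of either kind is known to exist.
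\end{remark}

\section{Optimal quadratization on a freely chosen domain}\label{sec:local}

The lower bound in Theorem~\ref{thm:main} rests on a sphere inside the domain. The next result shows that some requirement on the domain is necessary. It uses the standard chain of ideals generated by Lie derivatives; see, for example, \cite{GP}.

\begin{theorem}\label{thm:local}
For a system~\eqref{eq:system} of any degree, the minimum of $\ell_\Omega(\Sigma)$ over all nonempty open sets $\Omega\subseteq\RR^N$ is computable. It is attained by analytic new variables. The same holds if the new variables and the quadratic system are required to be real.
\end{theorem}

\begin{proof}
If $\bp=0$ the minimum is zero, so assume $\bp\ne0$. Fix $\ell$, regard $\bw$ as $\ell$ coordinates, and regard the coefficients $\bq$ of $\bq_1,\bq_2$ as parameters. In the complex case, split all of these, and all equations, into real and imaginary parts. Let $\Delta$ be the derivation of the system
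\begin{equation}\label{eq:lift}
\dot\bx=\bp(\bx),\qquad\dot\bw=\bq_2(\bx,\bw),\qquad\dot\bq=0.
\end{equation}
Let $J_i\subseteq\QQ[\bx,\bw,\bq]$ be the ideal generated by the entries of $\Delta^j(\bq_1-\bp)$ for $j\le i$. By Noetherianity, a Gr\"obner basis computation finds an $i$ with $J_i=J_{i+1}$, and then $\Delta J_i\subseteq J_i$. For fixed $\bq$, let $Z_{\bq}$ be the real zero set of $J_i$. Trajectories of~\eqref{eq:lift} are analytic, so $Z_{\bq}$ consists of the points along whose trajectory $\bq_1=\bp$ holds identically.

We claim that a quadratization with coefficients $\bq$ exists on some nonempty open set if and only if the projection of $Z_{\bq}$ to $\RR^N$ contains a ball. If $\bw$ is such a quadratization, then $(\bx(t),\bw(\bx(t)))$ solves~\eqref{eq:lift} and satisfies $\bq_1=\bp$ for every solution $\bx(t)$ of $\Sigma$ in that set. Hence the graph of $\bw$ lies in $Z_{\bq}$.

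Conversely, suppose that the projection contains a ball. It has a semialgebraic section over the ball, and this section is analytic on a smaller ball~\cite{BCR}. Shrinking again, we may assume that $\bp$ has no zero there. Choose a small piece of a hyperplane in this ball that is transverse to $\bp$. Start trajectories of~\eqref{eq:lift} at the values of the section over this piece. By the flow-box theorem, for small times they form the graph of an analytic function $\bw$ on an open set. It satisfies $D\bw=\bq_2$ by construction, and $\bp=\bq_1$ because the trajectories start in $Z_{\bq}$.

The existence of a $\bq$ for which the projection contains a ball is a first-order sentence over the real field. It is decidable by the Tarski--Seidenberg theorem~\cite{BCR}. We test $\ell=0,1,2,\dots$ until it holds, which happens because a monomial quadratization exists.
\end{proof}

\section{Conclusions and outlook}\label{sec:conclusions}

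We proved that the order of an optimal polynomial quadratization cannot be computed, even for cubic systems of one fixed dimension. In varying dimension, the same holds for every class of new variables between the polynomials with rational coefficients and the $C^1$ functions on a prescribed cube. An algorithm that always terminates can therefore guarantee optimality only for a modified problem. The monomial restriction of \textsf{QBee}, a bound on the degree, and a freely chosen domain are three such modifications.

Several questions remain open. First, our systems are very large, and we have not tried to make $N_0$ small. We do not know whether optimal polynomial quadratization is computable for scalar or planar systems. Second, our gap is additive and is small compared with the optimal order. It does not exclude an algorithm that always comes within a factor of two of the optimum; compare Problem~4 in~\cite[Section~8]{BP}. Third, our results do not cover rational new variables whose poles may lie anywhere. This case falls between Corollary~\ref{cor:classes} and Theorem~\ref{thm:local}.

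\end{document}
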